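# Adaptive anchoring beyond Hadamard spaces and a memory barrier for averaging methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a metric description of the adaptive Halpern iteration of He, Xu, Dong and Mei which makes sense in every hyperbolic space, and so in every normed space. For a nonexpansive map with a fixed point $p$, the resulting iteration has residuals at most $8d(x_0,p)/(n+3)$, and it converges strongly in Hadamard spaces and in uniformly smooth Banach spaces. Our main result is that no adaptive rule extends strong convergence to all uniformly convex spaces. We consider deterministic methods that form explicit or implicit convex combinations of stored points and values of the map, with coefficients depending arbitrarily on the past. For a uniformly convex norm on $\ell^2$, arbitrarily close to the usual one, each such method with bounded memory fails: for some nonexpansive self-map of a bounded closed convex set, its evaluation points do not converge to a fixed point. The condition on memory is sharp. Within this class of methods, storing $k_n$ points at step $n$ permits strong convergence in all uniformly convex Banach spaces if and only if $k_n\to\infty$.

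**Keywords:** Halpern iteration; adaptive anchoring parameters; hyperbolic spaces; uniformly convex spaces; strong convergence; bounded memory

**MSC2020 Classification:** 47J26; 47H09; 46B20; 65J15

## 1. Introduction

Let $T$ be a nonexpansive self-map of a Hilbert space with $\mathrm{Fix}(T)\neq\emptyset$. Halpern's iteration [8] is
$$x_{n+1}=\lambda_nx_0+(1-\lambda_n)Tx_n .$$
For $\lambda_n=1/(n+2)$ it converges in norm to a fixed point [24], and $\|x_n-Tx_n\|\le 2\|x_0-p\|/(n+1)$ for every $p\in\mathrm{Fix}(T)$ [13]. No deterministic method has a better dimension-free worst-case bound [15].

Individual maps can be much easier than the worst case. To exploit this, He, Xu, Dong and Mei [9] choose $\lambda_n=1/(\varphi_n+1)$ during the run, with
$$\varphi_n=\frac{2\langle x_n-Tx_n,x_0-x_n\rangle}{\|x_n-Tx_n\|^2}+1. \tag{1}$$
Their iteration keeps both guarantees and is often much faster. Since (1) involves the inner product, Cheval and Leuştean [4] asked for a version, with similar rates, in Banach spaces or in classes of hyperbolic spaces. Pinto and Pischke [17] gave one for Hadamard spaces, using quasi-linearization in place of the inner product. They proved strong convergence and the bound $8d(x_0,p)/(n+1)$.

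This raises the question of how far adaptivity can carry strong convergence. Uniform convexity guarantees fixed points on bounded closed convex sets, but the classical convergence proofs for Halpern's iteration use smoothness of the norm [18, 20]. Adaptive parameters are known to escape a condition that is necessary for prescribed ones, namely $\sum\lambda_n=\infty$ [9]. One might hope that a good feedback rule, perhaps with restarts or several anchors, also removes the need for smoothness. We show that it cannot.

Our first contribution is the extension of (1) to all hyperbolic spaces. Formula (1) says that $x_{n+1}$ is the point of the segment $[x_0,Tx_n]$ which is *equidistant from $x_n$ and $Tx_n$*. We therefore define
$$
\begin{aligned}
\lambda_n&:=\min\{\lambda\in[0,1]\mid d(\lambda x_0\oplus(1-\lambda)Tx_n,x_n)\le\lambda\, d(x_0,Tx_n)\},\\
x_{n+1}&:=\lambda_nx_0\oplus(1-\lambda_n)Tx_n .
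\end{aligned}\tag{H$_{\rm eq}$}
$$
Finding $\lambda_n$ is a monotone scalar problem which needs no further evaluation of $T$. For nonexpansive $T$ and $p\in\mathrm{Fix}(T)$, we prove
$$d(x_n,Tx_n)\le\min\Big\{4\lambda_{n-1},\frac8{n+3}\Big\}\,d(x_0,p)$$
in every hyperbolic space. The same rule has the optimal bound $2d(x_0,p)/(n+1)$ in CAT(0) spaces and has geometrically decaying residuals for contractions. It converges strongly in Hadamard spaces, in uniformly smooth Banach spaces, and in uniformly convex Banach spaces with a uniformly Gâteaux differentiable norm.

Our second and main contribution, Theorem 4.5, shows that uniform convexity alone is not enough, whatever the rule. It concerns all deterministic methods which form convex combinations of a bounded number of stored points and values of $T$. Implicit steps are allowed, and the coefficients may be arbitrary functions of the entire history. For any $c\in(0,1]$, equip $\ell^2$ with the uniformly convex norm
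$$\|z\|=\|z\|_2+c|z_0| .$$
For each such method we construct a nonexpansive self-map of a bounded closed convex set in this space on which the evaluation points do not converge to a fixed point. If the evaluation points are asymptotically regular, then no output sequence formed by the method converges to a fixed point either. This covers the Halpern, Krasnoselskii–Mann, Ishikawa and Browder schemes with adaptive parameters, together with their variants using restarts or boundedly many moving anchors.

Third, we show that the restriction on memory is exact. An elementary scheme converges in all uniformly convex Banach spaces as soon as the permitted number of stored points tends to infinity, however slowly (Theorem 4.6).

The equidistance property is implicit in the computations of [9], and appears as an inequality in the proof of [17, Lemma 3.1]. A different adaptive Halpern iteration in normed spaces is due to Bravo, Cominetti and Lee [3]. Their residual bound for nonexpansive maps has the same leading term as ours and is slightly better in lower order. That leading term is optimal for prescribed Halpern parameters [5]. Parameter-free methods with geometric rates under contractivity or strong monotonicity are studied in [6, 21, 23].

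The proof of Theorem 4.5 uses a resisting oracle in the sense of [14]. It also uses the idea of Genel and Lindenstrauss [7] of moving an orbit along a weakly null curve in small turns; see also [1, 10]. Those examples are built for one given iteration. We know of no earlier obstruction to strong convergence which applies to all adaptive rules of the above kind.

Section 2 contains the preliminaries. Section 3 treats (H$_{\rm eq}$), and Section 4 proves the results on memory.

## 2. Preliminaries and basic lemmas

We write $\mathbb N=\{0,1,\dots\}$ and $t^+=\max\{t,0\}$. A *hyperbolic space* [12] is a metric space with an operation $\lambda x\oplus(1-\lambda)y$, for $\lambda\in[0,1]$, such that

- (W1) $d(\lambda x\oplus(1-\lambda)y,z)\le\lambda d(x,z)+(1-\lambda)d(y,z)$,
- (W2) $d(\lambda x\oplus(1-\lambda)y,\mu x\oplus(1-\mu)y)=|\lambda-\mu|d(x,y)$,
- (W3) $\lambda x\oplus(1-\lambda)y=(1-\lambda)y\oplus\lambda x$,
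- (W4) $d(\lambda x\oplus(1-\lambda)y,\lambda v\oplus(1-\lambda)w)\le\lambda d(x,v)+(1-\lambda)d(y,w)$.

Convex subsets of normed spaces are examples. A hyperbolic space is CAT(0) if
$$d^2(\lambda x\oplus(1-\lambda)y,z)\le\lambda d^2(x,z)+(1-\lambda)d^2(y,z)-\lambda(1-\lambda)d^2(x,y), \tag{CN}$$
and a complete CAT(0) space is a Hadamard space. In a CAT(0) space we put
$$\pi(xy,vw):=\tfrac12\big(d^2(x,w)+d^2(y,v)-d^2(x,v)-d^2(y,w)\big).$$
In a Banach space with a uniformly Gâteaux differentiable norm we put $\pi(xy,vw):=\langle x-y,J(v-w)\rangle$, where $J$ is the normalized duality map. Following Pinto [16], we treat both cases through their common properties:

- (P1) $\pi(xy,xy)=d^2(x,y)$ and $\pi(xy,vw)=-\pi(xy,wv)$;
- (P2) $\pi(xy,vw)+\pi(yz,vw)=\pi(xz,vw)$;
- (P3) $|\pi(xy,vw)|\le d(x,y)d(v,w)$;
- (P4) $d^2(w,z)\le(1-\lambda)^2d^2(y,z)+2\lambda\pi(xz,wz)$ for $w=\lambda x\oplus(1-\lambda)y$;
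- (P5) for fixed $x,y$, the function $(v,w)\mapsto\pi(xy,vw)$ is uniformly continuous on bounded sets.

In the Banach case these are standard properties of $J$. In the CAT(0) case (P3) is due to Berg and Nikolaev [2], (P4) follows on multiplying (CN) by $1-\lambda$, and the rest is immediate.

We use two known results.

**Lemma 2.1** ([11, 18, 22]; see also [19]). *Let $X$ be one of the following:*

1. *a Hadamard space;*
2. *a closed convex subset of a uniformly smooth Banach space;*
3. *a closed convex subset of a uniformly convex Banach space with a uniformly Gâteaux differentiable norm.*

*Let $T:X\to X$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $x_0\in X$. Then the solutions of $z_t=tx_0\oplus(1-t)Tz_t$ converge to a fixed point of $T$ as $t\downarrow0$.*

**Lemma 2.2** ([25]). *Let $a_n\ge0$ and $\lambda_n\in[0,1]$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$. If $\sum\lambda_n=\infty$ and $\limsup b_n\le0$, then $a_n\to0$.*

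We now define the methods to which our main result applies.

**Definition 2.3.** Let $C$ be a closed convex subset of a Banach space and let $u\in C$. An *averaging method*, run on a nonexpansive map $T:C\to C$, maintains finite nonempty sets $R_n$ of *stored points*, with $R_0=\{u\}$. Step $n$ has two parts.

1. The method chooses $z_n\in\operatorname{conv}R_n$ and $\alpha_n\in[0,1)$. The *evaluation point* $x_n$ is the unique solution of
$$x_n=(1-\alpha_n)z_n+\alpha_nTx_n,$$
and the method receives $x_n$ and $Tx_n$.
2. It chooses an *output* $o_n\in K_n$ and the next set $R_{n+1}\subseteq K_n$, where $K_n:=\operatorname{conv}(R_n\cup\{Tx_n\})$.

Every choice is an arbitrary function of $C$, $u$ and the points received so far.

No continuity or computability of the choices is required. Discarded points may still influence later decisions, but they cannot enter later convex combinations. Note that $x_n\in K_n$.

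The value $\alpha_n=0$ gives an ordinary evaluation of $T$, and $\alpha_n>0$ gives a resolvent step for $I-T$. Halpern's iteration with any deterministic parameter rule is an averaging method with $R_n=\{u,x_n\}$.

**Lemma 2.4.** *Let $\psi:C\to\mathbb R$ be convex. If $\psi\le0$ on $R_n$ and $\psi(Tx_n)\le\psi(x_n)$, then $\psi\le0$ on $K_n$.*

*Proof.* We have $\psi(Tx_n)\le\psi(x_n)\le\alpha_n\psi(Tx_n)$, so $\psi(Tx_n)\le0$. Convexity gives the claim. □

Bounded memory will be used only through the following fact.

**Lemma 2.5.** *Let $E_n\subseteq(0,\infty)$ be finite sets with $\liminf|E_n|<\infty$. There is an integer $g\ge1$ such that, for every $\gamma>0$, the set $E_n\cap(\gamma,1/g]$ is empty for infinitely many $n$.*

*Proof.* Otherwise we can successively choose integers $1=g_0<g_1<\cdots$ such that each interval $(1/g_{i+1},1/g_i]$ meets $E_n$ for all sufficiently large $n$. These intervals are disjoint, so $|E_n|\to\infty$. □

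## 3. Adaptive anchoring in hyperbolic spaces

Let $X$ be a hyperbolic space and let $T:X\to X$ be $\rho$-Lipschitz with $\rho\le1$. The iteration (H$_{\rm eq}$) does not use $\rho$. Put
$$r_n:=d(x_n,Tx_n),\qquad s_n:=d(x_{n+1},x_n),\qquad D_n:=d(x_0,Tx_n).$$
If $r_n=0$, then $\lambda_n=0$ and the iteration is constant from then on. In the proofs we therefore consider only indices with $r_n>0$.

Whenever $\lambda_n$ exists, continuity and minimality give
$$s_n=d(x_{n+1},Tx_n)=\lambda_nD_n. \tag{2}$$
In particular $0<r_n\le2s_n$, so $\lambda_n$ and $D_n$ are positive. In a Hilbert space, squaring (2) gives
$$r_n^2=2\lambda_n\langle x_n-Tx_n,x_0-Tx_n\rangle,$$
which is (1) with $\lambda_n=1/(\varphi_n+1)$.

**Lemma 3.1.** *The iteration is well defined, $\lambda_0=1/2$ and $\lambda_{n+1}\le\lambda_n$. Moreover:*

1. $r_{n+1}\le(1+\rho)s_n$ *and* $2s_{n+1}\le(1+\rho)s_n$;
2. $\dfrac1{\lambda_{n+1}\sqrt{D_{n+1}}}\ge\dfrac1{\lambda_n\sqrt{D_n}}+\dfrac1{2\sqrt{D_{n+1}}}$.

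*Proof.* For $n=0$, the condition in (H$_{\rm eq}$) reads $(1-\lambda)r_0\le\lambda r_0$. Hence $\lambda_0=1/2$.

Suppose that $\lambda_n$ exists. Then $|D_{n+1}-D_n|\le d(Tx_{n+1},Tx_n)\le\rho s_n$. By (W4) and (2),
$$d(\lambda_nx_0\oplus(1-\lambda_n)Tx_{n+1},x_{n+1})\le(1-\lambda_n)s_n=\lambda_n(D_n-s_n)\le\lambda_nD_{n+1}.$$
Thus $\lambda_{n+1}$ exists and is at most $\lambda_n$.

The first inequality in item 1 is the triangle inequality through $Tx_n$. For the second, estimate $s_{n+1}$ through the point $\lambda_nx_0\oplus(1-\lambda_n)Tx_{n+1}$. By (W2) and (W4),
$$s_{n+1}\le(\lambda_n-\lambda_{n+1})D_{n+1}+(1-\lambda_n)\rho s_n .$$
With (2), this gives
$$2s_{n+1}\le\lambda_n(D_n+\rho s_n)+(1-\lambda_n)\rho s_n=(1+\rho)s_n.$$

For item 2, pass through $\lambda_{n+1}x_0\oplus(1-\lambda_{n+1})Tx_n$ instead:
$$\lambda_{n+1}D_{n+1}=s_{n+1}\le(1-\lambda_{n+1})s_n+(\lambda_n-\lambda_{n+1})D_n .$$
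So $\lambda_{n+1}(D_n+D_{n+1}+s_n)\le2s_n$, and therefore
$$\frac1{\lambda_{n+1}}\ge\frac{D_n+D_{n+1}}{2\lambda_nD_n}+\frac12\ge\frac1{\lambda_n}\sqrt{\frac{D_{n+1}}{D_n}}+\frac12 .$$
Divide by $\sqrt{D_{n+1}}$. □

**Theorem 3.2.** *Let $X$ be a hyperbolic space, let $T:X\to X$ be $\rho$-Lipschitz with $\rho\le1$, and let $(x_n)$ be generated by (H$_{\rm eq}$). For $n\ge1$,*
$$d(x_n,Tx_n)\le\min\Big\{\frac4{n+3}\max_{k<n}d(x_0,Tx_k),\ \Big(\frac{1+\rho}2\Big)^nd(x_0,Tx_0)\Big\}.$$
*For every $p\in\mathrm{Fix}(T)$,*
$$d(x_n,Tx_n)\le\min\Big\{4\lambda_{n-1},\frac8{n+3}\Big\}\,d(x_0,p).$$
*If $X$ is CAT(0), then $d(x_n,Tx_n)\le2\lambda_{n-1}d(x_0,p)\le\frac2{n+1}d(x_0,p)$.*

*Proof.* Put $M=\max_{k<n}D_k$. Summing item 2 of Lemma 3.1 gives
$$\frac1{\lambda_{n-1}\sqrt{D_{n-1}}}\ge\frac{n+3}{2\sqrt M}.$$
Hence $r_n\le2\lambda_{n-1}D_{n-1}\le4M/(n+3)$. The geometric bound follows from item 1 and $s_0=r_0/2$.

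By (W1) and induction, $d(x_k,p)\le d(x_0,p)$. So $D_k\le2d(x_0,p)$, which gives the second assertion.

Now let $X$ be CAT(0), and put $Q_n=d^2(x_0,Tx_n)-d^2(x_0,x_n)$. Apply (CN) to $x_{n+1}$ with $z=x_n$. By (2),
$$\lambda_n^2D_n^2\le\lambda_nd^2(x_0,x_n)+(1-\lambda_n)r_n^2-\lambda_n(1-\lambda_n)D_n^2,$$
that is, $Q_n\le(1/\lambda_n-1)r_n^2$. With $z=Tx_{n+1}$, and since $d(x_0,x_{n+1})=(1-\lambda_n)D_n$, we get
$$r_{n+1}^2\le\lambda_nD_{n+1}^2+(1-\lambda_n)s_n^2-\lambda_n(1-\lambda_n)D_n^2=\lambda_nQ_{n+1}.$$
These two estimates give $1/\lambda_{n+1}\ge1/\lambda_n+1$, so $\lambda_n\le1/(n+2)$. Finally, $d(p,Tx_n)\le d(p,x_n)$ and (P3) yield
$$r_n^2/\lambda_{n-1}\le Q_n\le2\pi(x_0p,x_nTx_n)\le2d(x_0,p)r_n .\qquad\square$$

For convergence we combine the case distinction of [9] with the standard comparison with the curve $(z_t)$, as in [20].

**Theorem 3.3.** *Let $X$ and $T$ be as in Lemma 2.1. Then the sequence generated by (H$_{\rm eq}$) converges strongly to a fixed point of $T$.*

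*Proof.* Fix $p\in\mathrm{Fix}(T)$ and put $b=d(x_0,p)$. All $x_n$ and $z_t$ lie within distance $b$ of $p$, and $r_n\to0$ by Theorem 3.2.

If $\sum\lambda_n<\infty$, then $\sum s_n<\infty$ by (2). So $(x_n)$ converges, and its limit is fixed.

Suppose that $\sum\lambda_n=\infty$, and let $q=\lim_{t\downarrow0}z_t$. By (P4), (P2) and (P1),
$$d^2(z_t,x_n)\le(1-t)^2\big(d(z_t,x_n)+r_n\big)^2+2t\,d^2(z_t,x_n)-2t\,\pi(x_0z_t,x_nz_t).$$
Hence $\limsup_n\pi(x_0z_t,x_nz_t)\le2b^2t$.

By (P2), (P3) and (P5), $\pi(x_0z_t,x_nz_t)$ tends to $\pi(x_0q,x_nq)$ as $t\downarrow0$, uniformly in $n$. Thus $\limsup_n\pi(x_0q,x_nq)\le0$. Another use of (P4) gives
$$d^2(x_{n+1},q)\le(1-\lambda_n)d^2(x_n,q)+2\lambda_n\pi(x_0q,x_{n+1}q),$$
and Lemma 2.2 shows that $x_n\to q$. □

## 4. Main results

We first describe the idea of the counterexample. Each point has a *height*, which $T$ halves. The norm has a corner at height zero. This lets us alter $T$ below every height visited so far, while keeping it nonexpansive and preserving all earlier answers.

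The remaining coordinates are of two kinds. A *meter* records how much height has been consumed, and it forces divergence if the method keeps drawing on old anchors. A *conveyor* moves the iterates along a weakly null curve, and it forces divergence if the method does not. A conveyor advances when all stored points below a fixed height have caught up with it. By Lemma 2.5, bounded memory makes this happen infinitely often.

Fix $c\in(0,1]$. Let $A$ be the disjoint union of the integers $i\ge1$, called meters, and the pairs of integers $(g,m)$ with $g\ge1$ and $m\ge0$, called conveyors. Let $H$ be the Hilbert sum of copies of $L^2(\mathbb R)$ indexed by $A$. We write $|\cdot|$ for Hilbert norms. Define $X_c=\mathbb R\times H$ with
$$\|(h,\xi)\|:=\sqrt{h^2+|\xi|^2}+c|h| .$$
This is isometric to the space described in the introduction. For $z=(h,\xi)$, we write $h(z)=h$ for its height and $z^a=\xi_a$ for its component with index $a\in A$.

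**Lemma 4.1.** *The space $X_c$ is uniformly convex, and $|z|\le\|z\|\le(1+c)|z|$.*

*Proof.* The inequalities are clear. Let $\|v_n\|=\|v_n'\|=1$ and $\|v_n+v_n'\|\to2$. Both summands of the norm satisfy the triangle inequality, so
$$|v_n|+|v_n'|-|v_n+v_n'|\to0.$$
As $|v_n|,|v_n'|\in[1/2,1]$, it follows that $v_n/|v_n|-v_n'/|v_n'|\to0$. The map $v\mapsto v/\|v\|$ is Lipschitz on the Hilbert unit sphere, so $v_n-v_n'\to0$. □

Let $(e_l)_{l\ge0}$ be an orthonormal basis of $L^2(\mathbb R)$. Put $\sigma_j=\sum_{l=1}^j1/(4l)$ and
$$f_j(t):=(4/\pi)^{1/4}e^{-2(t-\sigma_j)^2}.$$
Then $\langle f_l,f_j\rangle=e^{-(\sigma_l-\sigma_j)^2}$. The unit vectors $f_j$ tend weakly to $0$, since $\sigma_j\to\infty$. Define
$$\delta_l:=1-\langle f_l,f_{l+1}\rangle\in(0,1),\qquad \nu_l:=f_{l+1}-(1-\delta_l)f_l .$$
We have
$$2\sum_{l\ge0}\delta_l\le\frac{\pi^2}{48}<\frac14,\qquad\qquad\langle\nu_l,f_j\rangle\ge0\quad\text{for }l\le j. \tag{3}$$
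The first estimate follows from $\delta_l\le(\sigma_{l+1}-\sigma_l)^2$. The second is an equality for $j=l$, and for $j>l$ it follows from $\langle f_{l+1},f_j\rangle\ge\langle f_l,f_j\rangle>0$.

Let $P_l$ be the metric projection of $L^2(\mathbb R)$ onto the half-space $\{\xi\mid\langle\xi,\nu_l\rangle\ge0\}$. Then $P_l\xi-\xi$ is a nonnegative multiple of $\nu_l$, and
$$\langle\xi-P_l\xi,\xi\rangle=|\xi-P_l\xi|^2\le|\xi|^2. \tag{4}$$

Choose weights $w_a>0$ with $\sum_{a\in A}w_a\le c/6$, and put
$$C:=\{z\in X_c\mid h(z)\ge0,\ \|z\|\le3\}.$$
The starting point $u\in C$ has height $1$, with $u^a=0$ for meters and $u^a=w_af_0$ for conveyors. Neither $C$ nor $u$ depends on the method.

A *schedule* consists of numbers $t_n\in(0,1]$ with $t_{n+1}\le t_n/2$, together with sets $N_a\subseteq\mathbb N$ for $a\in A$. For a given $a$, list the elements of $N_a$ as $n_1<n_2<\cdots$; the list may be finite or empty. For $h\ge0$, we define a map $S_h^a$ on $L^2(\mathbb R)$ as follows. If $a$ is a meter, then
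$$S_h^a\xi:=\xi+w_aG_a(h),\qquad G_a(h):=he_0+\sum_{l\ge1}\min\{h,(t_{n_l}-h)^+\}\,(e_l-e_{l-1}).$$
If $a$ is a conveyor, then
$$S_h^a\xi:=\xi+\sum_{l\ge1}\varepsilon_l^a(h)(P_l\xi-\xi),\qquad\varepsilon_l^a(h):=w_a2^{-l}(t_{n_l}-h)^+ .$$
The map belonging to the schedule is
$$T(h,\xi):=(h/2,S_h\xi),\qquad S_h\xi:=(S_h^a\xi_a)_{a\in A}.$$
Let $T_n$ be the map obtained when each $N_a$ is replaced by $N_a\cap[0,n)$. Put $j_a(n):=|N_a\cap[0,n)|$.

**Lemma 4.2.** *For every schedule, $T$ is a nonexpansive self-map of $C$ with $T0=0$. Moreover, $Tz=T_nz$ whenever $h(z)\ge t_n$.*

*Proof.* Consider a meter. We have $G_a(h)=he_l$ for $t_{n_{l+1}}\le h\le t_{n_l}/2$. Here the upper bound is omitted if $l=0$, and the lower bound is $0$ if $n_{l+1}$ does not exist. On each remaining interval $[t_{n_l}/2,t_{n_l}]$, the function $G_a$ is affine with derivative $2e_{l-1}-e_l$. Hence $G_a(h)$ has nonnegative coordinates in the basis $(e_l)$, $|G_a(h)|\le h$, and $G_a$ is $3$-Lipschitz.

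For a conveyor, $S_h^a$ is a convex combination of the identity and the $P_l$. So it is nonexpansive and fixes $0$. By (4), $|S_h^a\xi-S_{h'}^a\xi|\le w_a|\xi|\,|h-h'|$.

It follows that $S_h$ is nonexpansive on $H$, and that for $|\xi|\le3$,
$$|S_h\xi-S_{h'}\xi|\le3\sum_aw_a\,|h-h'|\le\frac c2|h-h'|.$$
For $(h,\xi),(h',\xi')\in C$ and $\Delta=|h-h'|$, we obtain
$$
\begin{aligned}
\|T(h,\xi)-T(h',\xi')\|&\le\sqrt{\Delta^2/4+|S_h\xi-S_h\xi'|^2}+|S_h\xi'-S_{h'}\xi'|+\frac c2\Delta\\
&\le\sqrt{\Delta^2+|\xi-\xi'|^2}+c\Delta .
\end{aligned}
$$
Thus $T$ is nonexpansive. Clearly $T0=0$, and so $T(C)\subseteq C$. Finally, all terms with $n_l\ge n$ vanish at heights $h\ge t_n$. □

Now fix an averaging method on $C$ with starting point $u$. We construct a schedule and a run of the method together.

Suppose that $t_0,\dots,t_{n-1}$, the sets $N_a\cap[0,n)$ and the steps before $n$ have been determined. These data determine $T_n$. Carry out step $n$ of the method with the map $T_n$. Since
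$$(1-\alpha_n/2)h(x_n)=(1-\alpha_n)h(z_n),$$
induction shows that all points of $K_n$ have positive height. Set $t_n:=\min\{h(x_n),t_{n-1}/2\}$, where $t_{-1}:=2$. For each $a$, write $j=j_a(n)$ and decide whether $n\in N_a$ by the following rules.

- **(M)** For a meter $a=i$, let $n\in N_a$ if and only if $\langle o_n^a,e_j\rangle>w_a/i$.
- **(C)** For a conveyor $a=(g,m)$, let $n\in N_a$ if and only if $n\ge m$ and
$$\langle z^a,f_j-f_{j+1}\rangle\le2w_a\delta_j\quad\text{for all }z\in R_n\text{ with }h(z)\le1/g .$$

Let $T$ belong to the completed schedule. Since $h(x_n)\ge t_n$, Lemma 4.2 gives $Tx_n=T_nx_n$. In particular, $x_n$ also solves its defining equation for $T$. As the method is deterministic, the run just constructed is its run on the single map $T$.

Induction with Lemma 2.4 shows, for all $n$ and $z\in K_n$, that
$$\langle z^a,e_l\rangle\ge0\ \text{ for all meters }a\text{ and all }l,\qquad|z^a|\le w_a\ \text{ for all conveyors }a. \tag{5}$$
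For a conveyor $a=(g,m)$ and $n\le m$, the map $T_n$ does not change component $a$. Lemma 2.4, applied to $\psi(z)=|z^a-w_af_0|$, therefore gives
$$z^a=w_af_0\qquad\text{for all }z\in R_m. \tag{6}$$

We consider three properties of this run:

- **(a)** $\liminf|R_n|<\infty$;
- **(b)** $\|x_n-Tx_n\|\to0$;
- **(c)** $(o_n)$ converges in norm to a fixed point of $T$.

Since $T$ halves heights, (b) implies $h(x_n)\to0$, and (c) implies $h(o_n)\to0$.

**Lemma 4.3.** *Assume (b) and (c). For every $i\ge1$ there are a linear functional $F$ on $X_c$ and an $m\in\mathbb N$ such that*

1. $F\ge h$ *on every* $K_n$;
2. $F(Tx_n)=F(x_n)$ *for all* $n\ge m$;
3. $\limsup F(o_n)\le1/(2i)$.

*Proof.* Consider the meter $a=i$. If $N_a$ were infinite, (M) would give $\langle o^a_{n_{l+1}},e_l\rangle>w_a/i$ for all $l$. This is impossible, because $(o_n)$ converges in norm and $(e_l)$ is weakly null.

So $j:=|N_a|$ is finite. Put
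$$F(z):=h(z)+\frac{\langle z^a,e_j\rangle}{2w_a}.$$
Item 1 follows from (5). For large $n$ we have $n\notin N_a$ and $j_a(n)=j$, so (M) gives item 3.

For all sufficiently small $h$, we have $G_a(h)=he_j$. Since $h(x_n)\to0$, it follows for large $n$ that
$$F(Tx_n)=\frac{h(x_n)}2+\frac{\langle x_n^a,e_j\rangle+w_ah(x_n)}{2w_a}=F(x_n).\qquad\square$$

**Lemma 4.4.** *Assume (a) and (b). There is a $g\ge1$ such that $N_{(g,m)}$ is infinite for every $m$.*

*Proof.* Take $g$ from Lemma 2.5 for the sets $E_n=h(R_n)$. Let $a=(g,m)$ and suppose that $j:=|N_a|$ is finite. By (6) and (C), $m\in N_a$, so $j\ge1$.

Write $\xi_n=x_n^a$ and $h_n=h(x_n)$. By (4) and (5),
$$\varepsilon_j^a(h_n)\,|\xi_n-P_j\xi_n|^2\le\langle\xi_n-S^a_{h_n}\xi_n,\xi_n\rangle\le w_a\|x_n-Tx_n\|\to0 .$$
Since $\varepsilon_j^a(h_n)\to\varepsilon_j^a(0)>0$, we get $\liminf\langle\xi_n,\nu_j\rangle\ge0$.

Put $L(z):=\langle z^a,f_j-f_{j+1}\rangle$. From $f_j-f_{j+1}=\delta_jf_j-\nu_j$, together with (5) and (b), we obtain
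$$\limsup L(Tx_n)=\limsup L(x_n)\le w_a\delta_j.$$
Choose $n^*$ such that $L(Tx_n)\le\frac32w_a\delta_j$ for all $n\ge n^*$. The set $R_{n^*}$ is finite and its points have positive height. Hence there is a $B>0$ such that
$$L(z)\le\tfrac32w_a\delta_j+B\,h(z)$$
on $R_{n^*}$. This affine inequality also holds at every $Tx_n$ with $n\ge n^*$. So it holds on $R_n$ for all $n\ge n^*$.

Put $\gamma=w_a\delta_j/(2B)$. By the choice of $g$, there are arbitrarily large $n$ for which every $z\in R_n$ with $h(z)\le1/g$ has $h(z)\le\gamma$. Each such point satisfies $L(z)\le2w_a\delta_j$. By (C), these $n$ belong to $N_a$, which contradicts its finiteness. □

We can now prove the main result.

**Theorem 4.5.** *Let $c\in(0,1]$. For every averaging method on the bounded closed convex set $C\subseteq X_c$ with starting point $u$, there is a nonexpansive map $T:C\to C$ with $T0=0$ for which (a), (b) and (c) do not all hold.*

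*In particular, if the method stores a bounded number of points, then for some such $T$ its evaluation points do not converge in norm to a fixed point.*

*Proof.* Let $T$ be the map constructed above, and suppose that (a), (b) and (c) hold. Take $g$ from Lemma 4.4. Then take $F$ and $m$ from Lemma 4.3 with $i=4g$. For the conveyor $a=(g,m)$, define the affine functions
$$\Lambda_j(z):=\frac{\langle z^a,f_j\rangle}{w_a}+2gF(z)+2\sum_{l<j}\delta_l .$$
We claim that, for all $n\ge m$,
$$\Lambda_{j_a(n)}\ge1\ \text{ on }R_n\qquad\text{and}\qquad\Lambda_{j_a(n+1)}\ge1\ \text{ on }K_n. \tag{7}$$
The first inequality holds for $n=m$ by (6), since $j_a(m)=0$ and $F\ge0$ on $R_m$. The second inequality at $n$ implies the first at $n+1$. So it remains to derive the second inequality from the first.

Write $j=j_a(n)$ and $j'=j_a(n+1)$. We first show that $\Lambda_{j'}\ge1$ on $R_n$. This is trivial if $j'=j$. Otherwise $n\in N_a$ and $j'=j+1$. Let $z\in R_n$.

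- If $h(z)\le1/g$, rule (C) gives $\Lambda_{j+1}(z)\ge\Lambda_j(z)\ge1$.
- If $h(z)>1/g$, then $2gF(z)>2$, while $\langle z^a,f_{j+1}\rangle/w_a\ge-1$ by (5). So again $\Lambda_{j+1}(z)\ge1$.

Next, since $Tx_n=T_nx_n$, the vector $(Tx_n)^a-x_n^a$ is a nonnegative combination of the $\nu_l$ with $l\le j$. By (3), its inner product with $f_{j'}$ is nonnegative. Also $F(Tx_n)=F(x_n)$. Hence $\Lambda_{j'}(Tx_n)\ge\Lambda_{j'}(x_n)$, and Lemma 2.4 with $\psi=1-\Lambda_{j'}$ proves (7).

Apply (7) to $o_n\in K_n$. By (3) and Lemma 4.3,
$$\liminf_n\frac{\langle o_n^a,f_{j_a(n+1)}\rangle}{w_a}\ge1-\frac14-\frac14=\frac12 .$$
However, $j_a(n)\to\infty$ by Lemma 4.4, the sequence $(f_j)$ is bounded and weakly null, and $(o_n)$ converges in norm. So these inner products tend to $0$, a contradiction.

For the last assertion, let the method output $o_n=x_n$. Then (c) implies (b). □

In particular, no deterministic rule for the anchoring parameters makes Halpern's iteration converge strongly to a fixed point for all nonexpansive maps with fixed points in all uniformly convex Banach spaces. We finish by showing that condition (a) is the exact obstruction.

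**Theorem 4.6.** *For a sequence $(k_n)$ of positive integers, the following are equivalent.*

1. *For every closed convex subset $C$ of a uniformly convex Banach space and every $u\in C$, there is an averaging method with $|R_n|\le k_n$ whose evaluation points converge in norm to a fixed point for every nonexpansive $T:C\to C$ with $\mathrm{Fix}(T)\ne\emptyset$.*
2. $k_n\to\infty$.

*Proof.* Theorem 4.5 with $o_n=x_n$ shows that item 1 implies item 2.

Conversely, let $k_n\to\infty$ and put $\ell_n=\min_{m\ge n}k_m-1$. This sequence is nondecreasing and unbounded. The method stores $x_n$ and a list $u_1,\dots,u_k$ with $k\le\ell_n$. It starts with $x_0=u$ and the empty list. At step $n$ it computes $y_n=(x_n+Tx_n)/2$ and proceeds as follows.

- If $\|y_n-u_j\|>2^{-j}$ for some $j\le k$, it takes the least such $j$. It replaces $u_j$ by $(u_j+y_n)/2$, deletes all later entries, and lets $x_{n+1}$ be the new $u_j$.
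- Otherwise it sets $x_{n+1}=y_n$, and appends $y_n$ to the list if $k<\ell_{n+1}$.

This is an averaging method with $|R_n|\le k_n$. Fix $p\in\mathrm{Fix}(T)$ and put $b=\|u-p\|$. Since $\|y_n-p\|\le\|x_n-p\|$, induction gives
$$b\ge\|u_1-p\|\ge\dots\ge\|u_k-p\|\ge\|x_n-p\|$$
at all times. By the minimality of $j$ and the convexity of balls, $x_n$ and all entries after $u_j$ always lie within distance $2^{-j}$ of $u_j$.

When $u_j$ is replaced, we have $\|y_n-p\|\le\|u_j-p\|\le b$ and $\|y_n-u_j\|>2^{-j}$. Hence $\|u_j-p\|>2^{-j-1}$. The replacement therefore lowers $\|u_j-p\|$ by at least $2^{-j-1}\eta(2^{-j}/b)>0$, where $\eta$ is the modulus of convexity.

We show by induction that each $u_j$ is eventually present and constant. Suppose that $u_1,\dots,u_{j-1}$ no longer change. If $u_j$ is absent, it is appended as soon as $\ell_{n+1}\ge j$. It is never deleted afterwards, and the preceding estimate allows only finitely many replacements.

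Once $u_j$ is constant, all later $x_n$ and $y_n$ lie within distance $2^{-j}$ of it. Thus $(x_n)$ is Cauchy and $\|x_n-Tx_n\|=2\|x_n-y_n\|\to0$. Its limit is a fixed point. □

**Remark 4.7.** Theorem 4.5 does not cover randomized methods, or methods which leave the convex hull $K_n$ through extrapolation or projections. For outputs other than the evaluation points, it needs the asymptotic regularity (b). The norm of $X_c$ is not smooth, and we leave open whether bounded memory suffices in uniformly convex spaces whose norm is Gâteaux differentiable but not uniformly so.
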